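# The Joint Asymptotic Distribution of Entropy and Complexity for Growing Pattern Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy–complexity pair of $n$ ordinal patterns whose length $m$ may grow with $n$. For a uniform pattern distribution, we determine the joint limit law for every growth rate of $m$, with explicit centering and scaling. The pair has a non-singular normal limit if and only if $m\to\infty$ and $n^3/(m!)^2\to\infty$, and a Poisson component appears at this threshold. We also bound the error of the normal approximation and, for fixed $m$, identify the fluctuations across the line that carries the known limit. For an arbitrary pattern distribution, we prove a central limit theorem under absolute regularity which allows $m!$ to be far larger than $n$.

## 1. Introduction

Bandt and Pompe (2002) proposed to describe a time series by the frequencies of its ordinal patterns (OPs) of length $m$, and to summarize these frequencies by their entropy. Plotting a complexity measure against this entropy gives the entropy–complexity plane of Rosso et al. (2007). Inference in this plane requires the joint sampling distribution of both coordinates.

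Rey et al. (2025) approximated this distribution by treating the OPs as independent. Silbernagel and Weiß (2025), cited as SW below, took their serial dependence into account, building on Weiß (2022). For a non-uniform OP distribution, SW obtain a normal limit (their Theorem 4.5). For a uniform one, they obtain a quadratic-form distribution on a straight line (their Theorem 4.7). These results keep $m$ fixed, as does the recent work of Silbernagel et al. (2026) on the symbolic correlation integral. They therefore describe samples with very many observations per pattern. However, for $m=6$ and $n=1000$, the average is less than two.

A growing number of categories is well understood for independent observations; see Holst (1972), Morris (1975) and, for rates of convergence, Yu and Miao (2026). Rukhin (2002) treats related counts for overlapping words over a finite alphabet. For OPs of growing length, Crane and DeSalvo (2018) give Poisson approximations for the count of a given pattern, while Allen et al. (2020) and Godbole and Swickheimer (2024) estimate the expected number of distinct patterns. We know of no limit law for the permutation entropy or the complexity in this setting.

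The aim of this article is to remove the restriction to fixed $m$ from both theorems of SW. Our main result, Theorem 4.2, settles the uniform case without any condition linking $m$ and $n$. Section 2 introduces the statistics and bounds the dependence between overlapping OPs. Section 3 defines the covariance matrices, and Section 4 states the limit theorems, first for a general and then for a uniform OP distribution. Section 5 derives a test for serial dependence, and Section 6 concludes. The standard tools are listed in Appendix A, and all proofs are in Appendix B.

## 2. OP Frequencies for Growing Pattern Length

Let $(X_t)_{t\in\mathbb Z}$ be a process without ties, and let $\Pi_t\in S_m$ be the vector of ranks of $(X_t,\dots,X_{t+m-1})$, where $m=m_n\ge2$. We write
$$K=m!,\qquad \lambda=n/K.$$
For a set $I$ of integers, $N(I)$ is the vector of counts $N_\pi(I)=\#\{t\in I:\Pi_t=\pi\}$, and $N=N([1,n])$. Let $\hat{\mathbf p}=N/n$, and let $\mathbf u$ be the uniform distribution on $S_m$.

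With $H$ denoting Shannon entropy, the sample entropy, disequilibrium and complexity are
$$\hat H=H(\hat{\mathbf p}),\qquad \hat D=H\big(\tfrac{\hat{\mathbf p}+\mathbf u}2\big)-\tfrac12\hat H-\tfrac12\log K,\qquad \hat C=H_0D_0\hat H\hat D .$$
Here $H_0=1/\log K$, and $1/D_0$ is the disequilibrium of a point mass. Both $H_0$ and $D_0$ are bounded in $m$. The entropy–complexity pair is $(H_0\hat H,\hat C)^\top=\Phi(\hat H,\hat D)$, where $\Phi$ and its Jacobian are
$$\Phi(x,y)=H_0\begin{pmatrix}x\\ D_0xy\end{pmatrix},\qquad J(x,y)=H_0\begin{pmatrix}1&0\\ D_0y&D_0x\end{pmatrix}.$$
Define $\mathbf f=(f_1,f_2)^\top$ by
$$f_1(x)=-x\log x,\qquad f_2(x)=\tfrac x2\log x+\tfrac\lambda2\log\lambda-\tfrac{x+\lambda}2\log\tfrac{x+\lambda}2,$$
and put $\mathbf F(y)=\sum_\pi\mathbf f(y_\pi)$. Then
$$(\hat H-\log n,\ \hat D)^\top=\mathbf F(N)/n.\tag{1}$$

**Definition 2.1.** The process is *order uniform* if $\Pi_t$ has distribution $\mathbf u$ for all $t$ and $m$.

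Uniformity at one length implies uniformity at all smaller lengths. So if $m_n\to\infty$, order uniformity is just the uniform case of SW, imposed at the lengths in use. It makes the ranks of every finite segment uniform. Hence, we may and do take $(X_t)$ to be i.i.d. in this case, and no mixing assumption is needed.

**Proposition 2.2.** *For an order-uniform process, let $r_k(\pi,\sigma)=\mathbb P(\Pi_k=\sigma\mid\Pi_0=\pi)$. The matrices $r_k$ are doubly stochastic, and*
$$\sum_{k=1}^{m-1}\mathbb P(\Pi_0=\Pi_k)\le\frac{2^m}K,\qquad r_k(\pi,\sigma)\le\Big(\frac4m\Big)^{|k|}\quad\text{for }|k|<m.$$

See Appendix B.1 for the proof. The first bound sharpens overlap estimates of Allen et al. (2020). The second uses a counting argument of Perarnau (2013).

## 3. Covariance Matrices

### 3.1. General Processes

Let $(\Pi'_t)$ be an independent copy of $(\Pi_t)$ with counts $N'(I)$, and let $q=\lceil n^{1/5}\rceil$. With $\Delta f(x)=f(x+1)-f(x)$, put
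$$O^t=N([1,t))+N'((t,n]),\qquad \mathbf G_t=\Delta\mathbf f(O^t_{\Pi_t})-\Delta\mathbf f(O^t_{\Pi'_t}),$$
$$\mathbf U_t=\mathbf F(N)-\mathbf F\big(N([1,n]\setminus[t-2q,t+2q])\big).$$
The part of the long-run covariance matrix is played by
$$\Sigma_n=\frac1{2n}\sum_{t=1}^n\mathbb E\big[\mathbf G_t\mathbf U_t^\top+\mathbf U_t\mathbf G_t^\top\big].$$

### 3.2. Order-Uniform Processes

Here the centering and covariance are explicit. They have the form familiar from multinomial sums (Morris, 1975). Let $Z\sim\mathrm{Poi}(\lambda)$, and define
$$H_*=\log n-\mathbb E\log(1+Z),\qquad D_*=\mathbb Ef_2(Z)/\lambda,$$
$$\mathbf f^\perp(x)=\mathbf f(x)-\mathbb E\mathbf f(Z)-\frac{x-\lambda}{\lambda}\operatorname{Cov}(\mathbf f(Z),Z),\qquad \Gamma(\lambda)=\operatorname{Cov}\big(\mathbf f^\perp(Z)\big).$$
As $x\to\infty$, we have $\Delta^2f_1(x)\sim-1/x$ and $\Delta^2f_2(x)\sim\lambda/(2x^2)$. Thus $1,x,f_1,f_2$ are linearly independent, and $\Gamma(\lambda)$ is positive definite. Write $\Gamma(\lambda)=LL^\top$, where $L=(l_{ij})$ is lower triangular with positive diagonal. By Jensen's inequality, $H_*\ge-\log(1/n+1/K)>0$ for $n\ge3$. The standardized pairs are
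$$\mathbf W=\frac n{\sqrt K}L^{-1}\begin{pmatrix}H_*-\hat H\\ D_*-\hat D\end{pmatrix},\qquad \widetilde{\mathbf W}=\frac n{\sqrt K}\big(J(H_*,D_*)L\big)^{-1}\left(\Phi(H_*,D_*)-\begin{pmatrix}H_0\hat H\\ \hat C\end{pmatrix}\right).$$

## 4. Limit Theorems for Entropy and Complexity

### 4.1. Asymptotics for General OP Distribution

**Theorem 4.1.** *Let $(\xi_t)$ be stationary and absolutely regular with $\beta_k=O(k^{-3})$. Suppose that $\Pi_t$ is a measurable function of $(\xi_t,\dots,\xi_{t+m-1})$, the same for all $t$, and that $m\le n^{1/6}$. Put $J_n=J(\mathbb E\hat H,\mathbb E\hat D)$. If matrices $A_n=O(n^{1/100})$ satisfy $A_nJ_n\Sigma_nJ_n^\top A_n^\top\to\Omega$, then*
$$\sqrt n\,A_n\left(\begin{pmatrix}H_0\hat H\\ \hat C\end{pmatrix}-\Phi(\mathbb E\hat H,\mathbb E\hat D)\right)\xrightarrow{d}N(\mathbf 0,\Omega).$$

Appendix B.2 contains the proof. One may take the observations or their increments as $\xi_t$. The mixing rate follows from the condition $\sum k^2\beta_k<\infty$ used by SW. The bound on $m$ is mild, since $m!$ exceeds $n$ already for $m$ of order $\log n/\log\log n$. The true entropy cannot serve as the centering in general, because $\hat H\le\log n$.

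As in SW, the limit may be singular. Unlike their result for fixed $m$, Theorem 4.1 does not cover approximating functionals or processes that are only strongly mixing.

### 4.2. Asymptotics for Uniform OP Distribution

The relevant parameters are
$$\mu_2=\frac{n^2}{2K},\qquad \mu_3=\frac{n^3}{6K^2},$$
the approximate expected numbers of pairs and triples of equal OPs. For $0<a<\infty$, let $Y_a$ be a $\mathrm{Poi}(a)$ variable standardized to mean 0 and variance 1. Let $Y_0=0$ and $Y_\infty\sim N(0,1)$.

**Theorem 4.2.** *Let the process be order uniform. If $m\to\infty$, $\mu_2\to a\in[0,\infty]$ and $\mu_3\to b\in[0,\infty]$, then*
$$\widetilde{\mathbf W}\xrightarrow{d}(Y_a,Y'_b)^\top,$$
*where $Y_b'$ is a copy of $Y_b$ independent of $Y_a$. The same holds for $\mathbf W$. In particular, the limit is $N(\mathbf 0,I_2)$ whenever $n/K^{2/3}\to\infty$.*

Every sequence with $m\to\infty$ has a subsequence to which the theorem applies. The proof, in Appendix B.5, rests on the following error bound, which is proved in Appendix B.4. Let $d_W$ denote the Wasserstein distance.

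**Theorem 4.3.** *There are absolute constants $c$ and $m_0$ with the following property. Let the process be order uniform, $m\ge m_0$ and $n\ge K^{2/3}$. For each unit vector $\mathbf e\in\mathbb R^2$, there is a number $\tau$ with $|\tau-1|\le c/m$ such that, for all $\gamma>0$,*
$$d_W\big(\mathbf e^\top\mathbf W,\,N(0,\tau)\big)\le c_\gamma K^\gamma\Big(\frac1{\sqrt K}+\frac K{n^{3/2}}\Big),$$
*where $c_\gamma$ depends only on $\gamma$.*

For fixed $m$, the limit in Theorem 4.7 of SW lies on a line. One more Taylor term gives the missing coordinate.

**Proposition 4.4.** *Let $m$ be fixed and $\sqrt n(\hat{\mathbf p}-\mathbf u)\xrightarrow{d}G\sim N(\mathbf 0,\Sigma)$, as holds under the assumptions of that theorem. Then*
$$\begin{pmatrix}n(\log K-\hat H)\\ n^{3/2}(\log K-\hat H-4\hat C/D_0)\end{pmatrix}\xrightarrow{d}\begin{pmatrix}\frac K2\sum_\pi G_\pi^2\\[2pt] \frac{K^2}{12}\sum_\pi G_\pi^3\end{pmatrix}.$$
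*For an order-uniform process, the first limit is non-constant, and for $m\ge3$ the joint limit is not concentrated on a line.*

**Corollary 4.5.** *For an order-uniform process and any sequence $m_n\ge2$, there are deterministic affine transformations of $(H_0\hat H,\hat C)^\top$ converging in distribution to $N(\mathbf 0,I_2)$ if and only if*
$$m\to\infty\quad\text{and}\quad n^3/(m!)^2\to\infty.$$

These two statements are proved in Appendices B.6 and B.7.

## 5. Application: Testing for Serial Dependence

Under the two conditions of Corollary 4.5, $\|\widetilde{\mathbf W}\|^2$ is asymptotically $\chi^2_2$-distributed for i.i.d. data. This gives a distribution-free test whose acceptance region is an explicit ellipse in the entropy–complexity plane. It remains valid for $K^{2/3}\ll n\ll K$, where almost all patterns are unobserved. If only the entropy is used, then $m\to\infty$ and $n\gg\sqrt K$ suffice for a normal limit.

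For fixed $m$, SW found that complexity is asymptotically a linear function of entropy under the null hypothesis. This changes when $\lambda\to\lambda_0\in(0,\infty)$. By Theorem 4.2, $\sqrt n(\hat H-H_*,\hat D-D_*)^\top$ then has the non-singular limit $N(\mathbf 0,\Gamma(\lambda_0)/\lambda_0)$. For practical use, note that the bound $c/m$ on the variance error in Theorem 4.3 decays much more slowly than the bound on the distance from normality.

## 6. Conclusions

For order-uniform processes, Theorem 4.2 and Proposition 4.4 describe the entropy–complexity pair along all sequences of pattern lengths, and Corollary 4.5 gives the exact range of bivariate normality. Theorem 4.1 extends the normal asymptotics for dependent processes to pattern sets much larger than the sample. Lower bounds and estimators for $\Sigma_n$, as well as the power of the test in Section 5, are left for future research.

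## Appendix A. Mixing and Approximation Tools

We write $\lesssim$ for an inequality up to a constant factor.

**(T1) Absolute regularity.** The coefficient $\beta_k$ is the total variation distance between the joint law of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ and the product of their laws. By iteration, $j$ segments at mutual distances at least $k$ are within $(j-1)\beta_k$ of being independent. In particular, a segment is within $3\beta_k$ of being independent of all variables at distance at least $k$ from it.

**(T2) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $T$ and $T_i$ are square-integrable functions of finitely many independent variables, and $T_i$ does not involve the $i$th one, then $\operatorname{Var}T\le\sum_i\mathbb E(T-T_i)^2$.

**(T3) Normal approximation** (Chen et al., 2011, Lemma 2.4). Let $\tau\in[1/2,2]$. Suppose that $|\mathbb E[W\varphi(W)-\tau\varphi'(W)]|\le\delta$ whenever $|\varphi|,|\varphi'|\le1$ and $\varphi'$ is 1-Lipschitz. Then $d_W(W,N(0,\tau))\lesssim\delta$.

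**(T4) Poisson approximation** (Barbour et al., 1992, Lemma 1.1.1 and Theorem 1.A). For $\mu>0$ and $A\subset\mathbb N_0$, the equation
$$\mu\varphi(x+1)-x\varphi(x)=1_A(x)-\mathrm{Poi}(\mu)(A)$$
has a solution with $|\varphi|\le\min(1,\mu^{-1/2})$ and $|\Delta\varphi|\le1/\mu$. Suppose that each indicator $\iota_i$ is independent of the family of indicators outside a neighborhood $\mathcal N_i\ni i$, and let $\mu=\sum_i\mathbb E\iota_i$. Then
$$d_{TV}\Big(\sum_i\iota_i,\mathrm{Poi}(\mu)\Big)\le\frac1\mu\sum_i\sum_{j\in\mathcal N_i}\big(\mathbb E\iota_i\,\mathbb E\iota_j+1_{\{j\ne i\}}\mathbb E\iota_i\iota_j\big).\tag{2}$$

**(T5) Charlier polynomials.** The monic orthogonal polynomials $\psi_j$ of $\mathrm{Poi}(\lambda)$ form a basis of $L^2(\mathrm{Poi}(\lambda))$ and satisfy
$$\mathbb E\psi_j(Z)^2=j!\lambda^j,\qquad\Delta\psi_j=j\psi_{j-1},\qquad\psi_{j+1}(x)=x\psi_j(x-1)-\lambda\psi_j(x).$$
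A function $v$ of polynomial growth has the coefficients $\mathbb E\Delta^jv(Z)/j!$, so that
$$\|v\|^2:=\mathbb Ev(Z)^2=\sum_{j\ge0}\lambda^j\big(\mathbb E\Delta^jv(Z)\big)^2/j!.\tag{3}$$
For $0\le\rho\le1$, let $P_\rho v(x)=\mathbb Ev(\mathrm{Bin}(x,\rho)+\mathrm{Poi}((1-\rho)\lambda))$, with independent summands. Then $P_\rho\psi_j=\rho^j\psi_j$ and $\Delta P_\rho=\rho P_\rho\Delta$. These are the chaos expansion and Mehler's formula on a one-point space; see Last et al. (2016).

## Appendix B. Proofs

### B.1. Proof of Proposition 2.2

Double stochasticity holds because all $\Pi_t$ are uniform. Let $1\le k<m$, and let $y_1,\dots,y_{m+k}$ be the ranks of $X_0,\dots,X_{m+k-1}$.

If $\Pi_0=\Pi_k$, then $y_i\mapsto y_{i+k}$ is the increasing bijection from $\{y_1,\dots,y_m\}$ onto $\{y_{k+1},\dots,y_{m+k}\}$. The tuple $(y_1,\dots,y_k)$ and the set $\{y_{m+1},\dots,y_{m+k}\}$ determine this bijection, and hence all ranks. This leaves at most $\frac{(m+k)!}{m!}\binom mk$ possibilities. Thus $\mathbb P(\Pi_0=\Pi_k)\le\binom mk/K$, which gives the first bound.

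Given $\Pi_0$ and $\Pi_k$, only the interleaving of the first $k$ with the last $k$ values remains open. So $r_k(\pi,\sigma)\le\binom{2k}km!/(m+k)!\le(4/m)^k$. Finally, $r_{-k}=r_k^\top$. ∎

### B.2. Proof of Theorem 4.1

We adapt the replacement argument of Chatterjee (2008) to dependent patterns. Fix a unit vector $\mathbf e$, and let $f,F,G_t,U_t$ be its scalar products with $\mathbf f,\mathbf F,\mathbf G_t,\mathbf U_t$. All bounds are uniform in $\mathbf e$, and $n$ is large.

Let $\Theta$ be the sum of two independent uniform variables on $[0,1]$, and put $v_s(x)=\mathbb E[1/(x+s+\Theta)]$. Since $\Delta^2f_i(x)=\mathbb Ef_i''(x+\Theta)$,
$$\Delta^2f_1=-v_0,\qquad\Delta^2f_2=\frac{v_0-v_\lambda}2,\qquad 0\le v_s(x)\le\frac2{1+x},\qquad|\Delta v_s(x)|\le\frac2{(1+x)^2}\tag{4}$$
for $s\ge0$. Hence $|\Delta^2f(x)|\lesssim1/(1+x)$. As $|\Delta f(0)|\lesssim\log n$, we also have $|\Delta f(x)|\lesssim\log n$ for $x\le n$. It follows that $|G_t|\lesssim\log n$ and $|U_t|\lesssim q\log n$.

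The OP series has mixing coefficients $O(k^{-3})$ for $k\ge q$, uniformly in $m\le n^{1/6}$. Put $r=\lceil n^{1/4}\rceil$ and $p_\pi=\mathbb P(\Pi_0=\pi)$.

*Step 1: a collision bound.* If $V^\circ$ counts $\lfloor n/4\rfloor$ consecutive OPs, then
$$\sum_\pi p_\pi^2\,\mathbb E\frac1{1+V^\circ_\pi}\lesssim n^{-3/4}.\tag{5}$$
To see this, choose a set $I$ of at least $n/(8r)$ of these positions, spaced $r$ apart. We have
$$\sum_{i\in I}\frac{p_{\Pi_i}}{1+N_{\Pi_i}(I\setminus\{i\})}=\sum_{\pi:\,N_\pi(I)>0}p_\pi\le1.$$
By (T1), the mean of each summand is at least the left side of (5) minus $O(r^{-3})$. This proves (5).

*Step 2: approximate orthogonality.* Let $2q<t\le n-2q$, and let $\Psi$ be a function of $(\Pi_s)_{|s-t|>2q}$ with $|\Psi|\le1$. We claim that
$$|\mathbb E[G_t\Psi]|\lesssim n^{-11/20}.\tag{6}$$
Put $V=N([1,t-2q))+N'((t+2q,n])$. In the first term of $G_t$, replace $O^t$ by $V+N([t-q,t))$. This removes
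$$Y=N([t-2q,t-q))+N'((t,t+2q])$$
and changes the term by $O(\min\{\log n,\,Y_{\Pi_t}/(1+V_{\Pi_t})\})$.

Now $V\ge V^\circ$, where $V^\circ$ counts the first quarter of $(\Pi_s)_{s\le n}$ if $t\ge n/2$, and the last quarter of $(\Pi'_s)_{s\le n}$ otherwise. By (T1), $\Pi_t$, $Y$ and $V^\circ$ are within $O(q^{-3})$ of being independent. By (5), the mean absolute change is therefore
$$O(q^{-3}\log n+qn^{-3/4})=O(n^{-11/20}).$$
At the same cost, replace $O^t$ by $V+N'((t,t+q])$ in the second term. Then $G_t$ has become
$$\big[F(V+N([t-q,t]))-F(V+N([t-q,t)))\big]-\big[F(V+N'([t,t+q]))-F(V+N'((t,t+q]))\big].$$
At a further cost $O(q^{-3}\log n)$, we may treat $(\Pi_s,\Pi'_s)_{|s-t|\le q}$ as independent of $(V,\Psi)$. By stationarity, both brackets then have the same conditional mean. This proves (6).

*Step 3: concentration of $T=n^{-1}\sum_tG_tU_t$.* Change one entry $\Pi_s$ or $\Pi'_s$ from $\pi$ to $\sigma$.

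For $t\ne s$, the first term of $G_t$ changes only if $\Pi_t\in\{\pi,\sigma\}$, and then by $O(1/(1+O^t_{\Pi_t}))$. At the $j$th occurrence of a pattern, $O^t_{\Pi_t}\ge j-1$. The second term is treated likewise, counting occurrences from the right. Hence the absolute changes of all $G_t$, including $G_s$, sum to $O(\log n)$.

The $U_t$ are affected only by a change of $\Pi_s$. Those with $|t-s|\le2q$ change by $O(\log n)$ each. For the other $t$, consider the contribution of $\pi$; that of $\sigma$ is analogous. Let $x$ count the occurrences of $\pi$ outside position $s$, and let $y_t$ count those within distance $2q$ of $t$. There is no change if $x=0$. Otherwise, the change is
$$|\Delta f(x)-\Delta f(x-y_t)|\lesssim\sum_{i=x-y_t}^{x-1}\frac1{1+i}\lesssim\frac{y_t\log n}x,$$
and $\sum_ty_t\le(4q+1)x$. Altogether, $T$ changes by $O(q\log^2n/n)$.

Now cut $[1,n]$ into blocks of length $\lceil\sqrt n\,\rceil$, and overwrite the last $r$ entries of each block by a fixed pattern in both series. This changes $T$ by $O(rq\log^2n/\sqrt n)$. The remaining segments are within $O(\sqrt n\,r^{-3})$ of being independent, and $|T|\lesssim q\log^2n$. For independent segments, (T2) bounds the standard deviation by $O(qn^{-1/4}\log^2n)$. Together, these estimates give
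$$\mathbb E|T-\mathbb ET|\lesssim n^{-1/20}\log^2n.\tag{7}$$

*Step 4: conclusion.* Let $S=(F(N)-\mathbb EF(N))/\sqrt n$. The sum $\sum_tG_t$ telescopes to $F(N)-F(N')$. Using (6), and the trivial bound for the $4q$ boundary terms, we get
$$\mathbb E[Se^{izS}]=n^{-1/2}\sum_t\mathbb E\big[G_t\big(e^{izS}-e^{iz(S-U_t/\sqrt n)}\big)\big]+O(n^{-1/20}).$$
By Taylor's formula, the first term on the right is $iz\,\mathbb E[Te^{izS}]+O(z^2q^2n^{-1/2}\log^3n)$. Since $\mathbb ET=\mathbf e^\top\Sigma_n\mathbf e$, (7) shows that $\chi(z)=\mathbb Ee^{izS}$ satisfies
$$\chi'(z)=-z\,\mathbf e^\top\Sigma_n\mathbf e\,\chi(z)+O\big((1+z^2)n^{-1/20}\log^2n\big).$$
Let $\mathbf e$ depend on $n$, and suppose that $\rho_n=O(n^{1/100})$ and $\rho_n^2\mathbf e^\top\Sigma_n\mathbf e\to\omega$. Then $\chi_n(z)=\chi(\rho_nz)$ satisfies $\chi_n'=-z\omega\chi_n+o(1)$ locally uniformly. Hence $\rho_nS\xrightarrow{d}N(0,\omega)$. By (1) and the Cramér–Wold device, the theorem holds with $\Phi$ replaced by its linearization.

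The linearization error is $(0,H_0D_0(\hat H-\mathbb E\hat H)(\hat D-\mathbb E\hat D))^\top$. As $\Sigma_n=O(q\log^2n)$, the choice $\rho_n=n^{-1/8}$ shows that both centered factors are $o_P(n^{-3/8})$. So the error is negligible after multiplication by $\sqrt nA_n$. ∎

### B.3. Auxiliary Results for the Uniform Case

Put $\mathbf g=(g_1,g_2)^\top=-L^{-1}\mathbf f^\perp$. In $L^2(\mathrm{Poi}(\lambda))$, the functions $g_1,g_2$ are orthonormal, and they are orthogonal to $1$ and $x$. From (1), $\sum_\pi N_\pi=K\lambda$ and $\mathbb E[Z\log Z]=\lambda\mathbb E\log(1+Z)$, we obtain
$$\mathbf W=K^{-1/2}\sum_\pi\mathbf g(N_\pi).$$
Let $g=\mathbf e^\top\mathbf g$ for a unit vector $\mathbf e$, and put
$$\kappa=\max(1,\lambda^{-1/2}),\qquad w(x)=1+\frac{|x-\lambda|}{\sqrt{1+\lambda}},\qquad\partial=\sqrt\lambda\,\Delta.$$
The constants in this subsection depend neither on $\lambda$ nor on $\mathbf e$. Each moment of $w(Z)$ is bounded in $\lambda$.

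**Lemma B.1.**

(a) *We have $|\partial^3g|\lesssim w^4$. If $\lambda\le1$, then also $|\Delta^2g|\lesssim\lambda^{-3/2}$.*

(b) *We have $l_{11}(|l_{21}|+l_{22})/l_{22}\lesssim\sqrt\lambda$.*

(c) *As $\lambda\to0$, the matrix $\big(\partial^jg_i(0)/\sqrt{j!}\big)_{i=1,2;\ j=2,3}$ tends to $I_2$.*

*Proof.* For $\lambda$ in a compact subset of $(0,\infty)$, parts (a) and (b) follow from (4) and the continuity of $\Gamma$. For the two remaining ranges, we use the following consequences of (3):
$$|\mathbb E\partial^2g(Z)|\le\sqrt2,\qquad|\mathbb E\partial^3g(Z)|\le\sqrt6,\qquad\|f_i^\perp\|\le\lambda\|\Delta^2f_i\|.\tag{8}$$
Note that $\|f_1^\perp\|=l_{11}$, $\|f_2^\perp\|^2=l_{21}^2+l_{22}^2$, and $g_2=(l_{21}f_1^\perp/l_{11}-f_2^\perp)/l_{22}$.

*Large $\lambda$.* Write $\Delta^2g=Av_0+B\tilde v$, where
$$\tilde v(x)=\sqrt\lambda\,(2v_\lambda-v_0)(x)=\sqrt\lambda\ \mathbb E\frac{x+\Theta-\lambda}{(x+\Theta)(x+\Theta+\lambda)}.$$
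Since $\lambda/(1+x)\lesssim w(x)^2$, both $\lambda v_0$ and $\lambda\tilde v$ are $O(w^3)$. Let $Z^*=(Z-\lambda)/\sqrt\lambda$. As $\lambda\to\infty$, we have $\lambda v_0(Z)\to1$ and $\lambda\tilde v(Z)-Z^*/2\to0$ in probability, and hence in $L^2$. Moreover, $\mathbb E\partial v(Z)=\mathbb E[Z^*v(Z)]$ for any $v$ of polynomial growth. So the linear map
$$(A,B)\mapsto\big(\mathbb E\partial^2g(Z),\,\mathbb E\partial^3g(Z)\big)$$
tends to $\operatorname{diag}(1,1/2)$. By (8), $A$ and $B$ are bounded. Now (4) gives $|\partial^3g|\lesssim\lambda^2/(1+x)^2\lesssim w^4$.

Furthermore, $\Delta^2f_2=v_0/4-\tilde v/(4\sqrt\lambda)$, so $g_2$ has $B=1/(4l_{22}\sqrt\lambda)$. Thus $1/l_{22}\lesssim\sqrt\lambda$, while $\|f_i^\perp\|\lesssim1$ by (8). This gives (b).

*Small $\lambda$.* Put $\Lambda=\frac\lambda2\log\frac1\lambda$, and write $\Delta^2g=Av_0+B\tilde v$, where now
$$\tilde v(x)=\frac{\Delta^2f_2(x)}\Lambda=\frac1{\log(1/\lambda)}\,\mathbb E\frac1{(x+\Theta)(x+\Theta+\lambda)}.$$
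The density of $\Theta$ equals $y$ at $y\in[0,1]$. So as $\lambda\to0$, we have $\tilde v(0)\to1$ and $\sup_{x\ge1}\tilde v(x)\to0$. Therefore
$$\begin{pmatrix}\mathbb Ev_0(Z)&\mathbb E\Delta v_0(Z)\\ \mathbb E\tilde v(Z)&\mathbb E\Delta\tilde v(Z)\end{pmatrix}\to\begin{pmatrix}v_0(0)&v_0(1)-v_0(0)\\1&-1\end{pmatrix},\tag{9}$$
and the limit has determinant $-v_0(1)<0$. By (8), $|A|,|B|\lesssim\lambda^{-3/2}$, which gives (a). For $g_2$ we have $B=-\Lambda/l_{22}$. Together with $l_{11}\lesssim\lambda$ and $\|f_2^\perp\|\lesssim\lambda\Lambda$, this gives (b).

For (c), put $x_{ij}=\mathbb E\partial^jg_i(Z)/\sqrt{j!}$. By (a), $\sum_{j\ge4}x_{ij}^2\lesssim\lambda$, and $x_{ij}-\partial^jg_i(0)/\sqrt{j!}=O(\sqrt\lambda)$ for $j=2,3$. By (3), every limit point of $(x_{ij})_{j=2,3}$ is thus an orthogonal matrix. Its first row is $(1,0)$, because $\Delta^2g_1=v_0/l_{11}$. Its determinant is positive by (9), because $B<0$ for $g_2$. So it is $I_2$. ∎

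For $j=0,1,2$, write $v\in\mathcal K_j$ if
$$|v(x)|\lesssim\kappa^{\min(x,j)}\,w(x)^{4+j}.$$
Summation against the Poisson weights shows that all such functions satisfy
$$\mathbb Ev(Z)^2\lesssim1,\qquad\mathbb Ev(Z)^4\lesssim\kappa^4.\tag{10}$$

**Lemma B.2.** *Let $\alpha=\partial g$. There are functions $\eta$ and $\zeta$ such that*
$$\sqrt\lambda\,g(x)=x\eta(x-1)-\lambda\eta(x),\qquad\sqrt\lambda\,\eta(x)=x\zeta(x-1)-\lambda\zeta(x),\tag{11}$$
*$\mathbb E\eta(Z)=0$ and $\mathbb E[\eta(Z)\alpha(Z)]=1$. Moreover,*
$$\partial\zeta\in\mathcal K_0,\qquad\partial\alpha,\ \partial\eta,\ \zeta\in\mathcal K_1,\qquad\alpha,\ \eta\in\mathcal K_2.$$

*Proof.* Write $g=\sum_{j\ge2}a_j\psi_j$, and set
$$\eta=\int_0^1P_\rho\,\partial g\,d\rho=\sqrt\lambda\sum_{j\ge2} a_j\psi_{j-1},\qquad\zeta=\int_0^1P_\rho\,\partial\eta\,d\rho=\lambda\sum_{j\ge2} a_j\psi_{j-2}.$$
The series converge in $L^2$, hence pointwise, and the identities follow from (T5).

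The variable defining $P_\rho v(x)$ has mean $\lambda+\rho(x-\lambda)$ and fourth central moment $O((1+x+\lambda)^2)$. Thus $P_\rho w^4\lesssim w^4$. With Lemma B.1(a) and $\Delta P_\rho=\rho P_\rho\Delta$, this gives $\partial^2\alpha,\partial^2\eta,\partial\zeta\in\mathcal K_0$.

The Poisson means of $\partial\alpha,\partial\eta,\zeta$ are $O(\lambda|a_2|)=O(1)$, and those of $\alpha,\eta$ vanish. It remains to show, for $j=0,1$, that $\partial v\in\mathcal K_j$ and $|\mathbb Ev(Z)|\lesssim1$ imply $v\in\mathcal K_{j+1}$. For $\lambda\ge1$, this follows by taking means in
$$|v(x)-v(Z)|\lesssim\big(w(x)+w(Z)\big)^{5+j}.$$
For $\lambda<1$, summation gives $|v(x)-v(0)|\lesssim\kappa^{\min(x,j+1)}w(x)^{5+j}$. The right side has a bounded Poisson mean, so $v(0)$ is bounded as well. ∎

### B.4. Proof of Theorem 4.3

We transfer the Poisson integration by parts used by Last et al. (2016) to the OP counts, for which it holds only approximately.

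Write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le c_\gamma K^\gamma y$ for all $\gamma>0$. Thus $2^m\prec1$, and fixed powers of $m$ are $\prec1$. The assumption $n\ge K^{2/3}$ means that $\kappa^6\le K$, and the error to be proved is $O_\prec(\kappa^3/\sqrt K)$. Put $W=\mathbf e^\top\mathbf W$ and
$$B_t=\{s\in[1,n]:|s-t|<m\},\qquad N^t=N([1,n]\setminus B_t),\qquad\nu_t=N_{\Pi_t}-1.$$
Note that $\Pi_t$ is independent of $N^t$.

*Step 1: the counts.* Let $R_t$ be the event that two of the patterns $\Pi_s$ with $|s-t|\le2m$ coincide. By Proposition 2.2, $\mathbb P(R_t)\prec1/K$.

Splitting the positions modulo $m$ writes $N_\pi$ as a sum of $m$ binomial variables. Hence $\|w(N_\pi)\|_r=O(m)$ for each fixed $r$, where $\|\cdot\|_r$ is the $L^r$ norm. So $M=\max_\pi w(N_\pi)$ satisfies $\|M\|_r=O(mK^{1/r})$ for all $r$, and thus $\|M\|_r\prec1$. By Hölder's inequality,
$$\mathbb E[M^r1_E]\prec\delta\quad\text{if }\mathbb P(E)\prec\delta\text{ and }\delta\ge K^{-2}.\tag{12}$$
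Every count below differs from some $N_\pi$ by $O(m)$. A function in $\mathcal K_j$, evaluated at such a count, is therefore $\prec\kappa^jM^6$. In view of (12), we suppress powers of $M$ in the error estimates.

Let $I\subset[1,n]$ with $n-|I|\le8m$. By (2),
$$d_{TV}(N_\pi(I),Z)\lesssim\frac mK+K\sum_{k=1}^{m-1}\mathbb P(\Pi_0=\Pi_k=\pi).$$
By Proposition 2.2, the average over $\pi$ is $\prec1/K$. Let $\nu$ denote either $N_\pi(I)$ with an independent uniform $\pi$, or $\nu_t$, which equals $N^t_{\Pi_t}$ off $R_t$. Then $d_{TV}(\nu,Z)\prec1/K$. If $v$ is a product of at most four functions from classes $\mathcal K_j$ whose indices sum to $d$, a maximal coupling and Hölder's inequality give
$$\mathbb Ev(\nu)=\mathbb Ev(Z)+O_\prec(\kappa^d/K).\tag{13}$$
By (10), $\alpha(\nu_t)$ and $\eta(\nu_t)$ therefore have $L^2$ norms $\prec1$ and $L^4$ norms $\prec\kappa$.

We apply (T2) to the $n+m-1\le2n$ variables $X_i$, each time deleting the at most $m$ patterns that involve $X_i$. For $\bar\eta=K^{-1}\sum_\pi\eta(N_\pi)$, this gives $\operatorname{Var}\bar\eta\prec n\kappa^2/(\lambda K^2)$. By (13), $\mathbb E\bar\eta\prec\kappa^2/K$. Hence
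$$\|\bar\eta\|_2\prec\kappa/\sqrt K.\tag{14}$$

*Step 2: Stein's identity.* By (11), $W=n^{-1/2}\sum_t(\eta(\nu_t)-\bar\eta)$. Put
$$W^t=K^{-1/2}\sum_\pi g(N^t_\pi),\qquad S_t=n^{-1/2}\sum_{s\in B_t}\alpha(\nu_s),\qquad T=n^{-1/2}\sum_t\eta(\nu_t)S_t,$$
and let $\varphi$ be as in (T3).

The variable $\eta(N^t_{\Pi_t})-K^{-1}\sum_\pi\eta(N^t_\pi)$ has conditional mean zero given $N^t$. Its $L^1$ distance from $\eta(\nu_t)-\bar\eta$ is $\prec\kappa/(K\sqrt\lambda)$. Consequently,
$$\mathbb E[W\varphi(W)]=n^{-1/2}\sum_t\mathbb E\big[(\eta(\nu_t)-\bar\eta)(\varphi(W)-\varphi(W^t))\big]+O_\prec(\kappa/\sqrt K).$$
Off $R_t$ we have $W^t=W-S_t$, so this substitution costs $O_\prec(\kappa^4/K)$. Dropping $\bar\eta$ then costs $O_\prec(\kappa/\sqrt K)$, by (14) and $\|S_t\|_2\prec n^{-1/2}$. Linearizing $\varphi$ costs at most
$$n^{-1/2}\sum_t\|\eta(\nu_t)\|_2\|S_t\|_4^2\prec\kappa^2/\sqrt n\le\kappa^3/\sqrt K.$$
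We conclude that
$$\mathbb E[W\varphi(W)]=\mathbb E[T\varphi'(W)]+O_\prec(\kappa^3/\sqrt K).\tag{15}$$

*Step 3: the variance of $T$.* Delete the patterns involving $X_i$ from
$$nT=\sum_t\sum_{s\in B_t}\eta(\nu_t)\alpha(\nu_s),$$
and recompute the counts. This removes $O(m^2)$ terms, each with $L^2$ norm $\prec\kappa^2$.

A remaining $\nu_t$ changes only if $\Pi_t=\Pi_j$ for a deleted position $j$. For each $j$, there are at most $\nu_j$ such $t$, and they have $\nu_t=\nu_j$. Since $\partial\alpha,\partial\eta\in\mathcal K_1$ and $\alpha,\eta\in\mathcal K_2$, the remaining terms change in total by
$$O_\prec\Big(\kappa^2\lambda^{-1/2}\sum_{j\text{ deleted}}\nu_j\,\kappa^{1_{\{\nu_j\ge2\}}}\Big).$$
Each summand has $L^2$ norm $\prec\kappa\lambda$, even with powers of $M$ attached. For $\lambda\ge1$, this follows from $\nu_j\lesssim\lambda M$. For $\lambda<1$, it follows from (12), since $\nu_j\lesssim M$, $\mathbb P(\nu_j\ge1)\prec\lambda$ and $\mathbb P(\nu_j\ge2)\prec\lambda^2$.

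So the change of $nT$ has $L^2$ norm $\prec\kappa^3\sqrt\lambda$, and (T2) yields
$$\operatorname{Var}T\prec\kappa^6\lambda/n=\kappa^6/K.\tag{16}$$

*Step 4: the mean of $T$.* By (13) and Lemma B.2, the terms with $s=t$ contribute $1+O_\prec(\kappa^4/K)$.

Now fix $t$ and $s\in B_t\setminus\{t\}$. Write $\pi=\Pi_t$, $\sigma=\Pi_s$, $I=[1,n]\setminus(B_s\cup B_t)$, and
$$A=N(I),\qquad A^j=N(I\setminus B_j),\qquad A^{ij}=N(I\setminus(B_i\cup B_j)).$$
The pair $(\pi,\sigma)$ has uniform marginals and is independent of $(\Pi_j)_{j\in I}$. For $j\in I$, let $E_j$ be the event that $\Pi_j=\pi$ and that two patterns at positions in $I\cap[j-2m,j+2m]$ coincide. Then $\mathbb P(E_j)\prec K^{-2}$. With $\approx$ denoting equality up to $O_\prec(\kappa^4/K)$, we claim that
$$\begin{aligned}
\mathbb E[\eta(\nu_t)\alpha(\nu_s)]&\approx\lambda^{-1/2}\,\mathbb E\big[\big(A_\pi\zeta(A_\pi-1)-\lambda\zeta(A_\pi)\big)\alpha(A_\sigma)\big]\\
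&\approx\lambda^{-1/2}\sum_{j\in I}\mathbb E\big[\big(1_{\{\Pi_j=\pi\}}-\tfrac1K\big)\zeta(A^j_\pi)\,\alpha(A_\sigma)\big]\\
&=\lambda^{-1/2}\sum_{j\in I}\mathbb E\big[\big(1_{\{\Pi_j=\pi\}}-\tfrac1K\big)\zeta(A^j_\pi)\big(\alpha(A_\sigma)-\alpha(A^j_\sigma)\big)\big]\\
&\approx\lambda^{-1}\sum_{j\in I}\ \sum_{i\in I\cap B_j}\mathbb E\big[1_{\{\Pi_j=\pi,\,\Pi_i=\sigma\}}\,\zeta(A^{ij}_\pi)\,\partial\alpha(A^{ij}_\sigma)\big].
\end{aligned}$$
The four lines are justified as follows.

1. Off $R_t$, we have $(\nu_t,\nu_s)=(A_\pi,A_\sigma)$. Now apply (11).

2. On $\{\Pi_j=\pi\}\setminus E_j$, we have $A_\pi-1=A^j_\pi$. Also, $\mathbb P(A_\pi\ne A^j_\pi)\le2m/K$ and $|I|=n-O(m)$. Since $\partial\zeta\in\mathcal K_0$, the error is $\prec\kappa^2\lambda^{-1/2}(nK^{-2}\lambda^{-1/2}+\kappa/K)\prec\kappa^4/K$.

3. The pattern $\Pi_j$ is uniform and independent of $(\pi,\sigma,A^j)$.

4. The difference $\alpha(A_\sigma)-\alpha(A^j_\sigma)$ is $\prec\kappa\lambda^{-1/2}$, and it vanishes unless $\sigma$ occurs in $I\cap B_j$. So the terms with $1/K$, and the events $E_j$ on either side, contribute $\prec nK^{-2}\kappa^2/\lambda=\kappa^2/K$. On $\{\Pi_j=\pi\}\setminus E_j$, the pattern $\sigma$ occurs at no more than one $i\in I\cap B_j$, and then $A^j$ and $A^{ij}$ agree at $\pi$ and $\sigma$.

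In the last line, $(\pi,\sigma)$, $(\Pi_j,\Pi_i)$ and $A^{ij}$ are independent. So the expectation there is at most
$$K^{-2}\sum_{x,y\in S_m}r_{s-t}(x,y)\,r_{i-j}(x,y)\ \mathbb E\big[\zeta(A^{ij}_x)^2+\big(\partial\alpha(A^{ij}_y)\big)^2\big]$$
in absolute value. Bound the factor $r$ with the larger absolute lag by Proposition 2.2, and use the double stochasticity of the other one. By (10) and (13), the averages of the two second moments over $S_m$ are $O(1)+O_\prec(\kappa^2/K)=O(1)$. The expectation is therefore
$$O\big(K^{-1}(4/m)^{\max(|s-t|,\,|i-j|)}\big),$$
with an absolute constant. Summing over $i$, $j$ and $s\ne t$, and using $\kappa^4/K\le K^{-1/3}$, we obtain for $m\ge8$
$$|\mathbb ET-1|\lesssim\sum_{k\ge1}k(4/m)^k+O_\prec(K^{-1/3})\lesssim1/m.$$
Take $\tau=\mathbb ET$, and choose $m_0\ge8$ so that $\tau\in[1/2,2]$. The theorem follows from (15), (16) and (T3). ∎

### B.5. Proof of Theorem 4.2

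We first treat $\mathbf W$. By passing to subsequences, it suffices to consider $\lambda>K^{-3/10}$ and $\lambda\le K^{-3/10}$ separately. In the first case, $a=b=\infty$ and $K/n^{3/2}\le K^{-1/20}$, so Theorem 4.3 and the Cramér–Wold device give the claim. In Steps 1–3, let $\lambda\le K^{-3/10}$.

*Step 1: pairs and triples.* For $j=2,3$, consider the $j$-subsets $\mathbf t$ of $[1,n]$ whose elements are at least $3m$ apart. Let $\iota_{\mathbf t}$ indicate that the patterns at these positions agree, and let $Q_j=\sum_{\mathbf t}\iota_{\mathbf t}$. Then
$$\mu'_j:=\mathbb EQ_j=\mu_j+O(m\lambda^{j-1})=\mu_j+o(1).$$
Call two positions close if their distance is less than $m$. Call two subsets neighbors if a position of one is close to a position of the other. For fixed $\mathbf t$, we bound $\sum_{\mathbf s}\mathbb E[\iota_{\mathbf s}\mid\iota_{\mathbf t}=1]$ over its neighboring $j$-subsets $\mathbf s\ne\mathbf t$.

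For $1\le i<j$, there are $O(m^in^{j-i})$ sets $\mathbf s$ with exactly $i$ positions close to $\mathbf t$. Each has conditional probability at most $K^{i-j}$, so they contribute $O(m^2\lambda)$.

Every other neighbor arises by shifting the elements of $\mathbf t$ by $(k_1,\dots,k_j)\ne\mathbf 0$ with $|k_l|<m$. The $j$ pairs of patterns involved are independent. By Proposition 2.2, the conditional probability is
$$K^{-1}\sum_{\pi,\sigma}\prod_{l=1}^jr_{k_l}(\pi,\sigma)\le(4/m)^{\max_l|k_l|},$$
and these terms sum to $O(1/m)$.

The products of means in (2) contribute $O(m\lambda)$. Thus the right side of (2) is $O(m^2\lambda+1/m)$, and $d_{TV}(Q_j,\mathrm{Poi}(\mu_j))\to0$. If $\mu'_j=0$, this conclusion and the next one are trivial.

*Step 2: independence.* Let $A\subset\mathbb N_0^2$, and let $\varphi(\cdot,y)$ be the solution in (T4) for $\mu'_2$ and the section $\{x:(x,y)\in A\}$. For an independent $Z_2\sim\mathrm{Poi}(\mu'_2)$,
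$$\mathbb P((Q_2,Q_3)\in A)-\mathbb P((Z_2,Q_3)\in A)=\sum_{\text{pairs }\mathbf t}\mathbb E\big[K^{-1}\varphi(Q_2+1,Q_3)-\iota_{\mathbf t}\varphi(Q_2,Q_3)\big].$$
Let $Q^{\mathbf t}_j$ be $Q_j$ without the neighbors of $\mathbf t$. From each summand, subtract
$$\mathbb E[(K^{-1}-\iota_{\mathbf t})\,\varphi(Q^{\mathbf t}_2+1,Q^{\mathbf t}_3)]=0.$$
The changes in the first argument of $\varphi$ cost at most the right side of (2) for $Q_2$, which tends to zero. Those in the second argument cost at most
$$2\min\big(1,(\mu'_2)^{-1/2}\big)\sum_{\mathbf t}\mathbb E\big[(K^{-1}+\iota_{\mathbf t})(Q_3-Q^{\mathbf t}_3)\big].$$
For a given triple, $O(m^2)$ pairs have both positions close to it. Another $O(mn)$ pairs have exactly one such position, and each of them matches with conditional probability $1/K$. So the sum is $O(m^2\mu_3)=O(m^2\lambda\mu_2)$, and the cost is $O(m^2\lambda+m^2\sqrt K\lambda^2)=o(1)$. Hence
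$$d_{TV}\big((Q_2,Q_3),\ \mathrm{Poi}(\mu_2)\otimes\mathrm{Poi}(\mu_3)\big)\to0.\tag{17}$$

*Step 3: expansion of $\mathbf W$.* By Proposition 2.2, two equal patterns at distance less than $3m$ occur with probability at most $\lambda(2^m+3m)\to0$. Four equal patterns at mutual distances at least $3m$ occur with probability at most $K\lambda^4\to0$. Outside these events, all $N_\pi\le3$, and $\sum_\pi\binom{N_\pi}j=Q_j$ for $j=2,3$.

By Newton's formula and Lemma B.1(a),
$$\Big|g_i(x)-\sum_{j=0}^3\Delta^jg_i(0)\binom xj\Big|\lesssim\lambda^{-3/2}\binom x4.$$
Apply this to $\sum_\pi g_i(N_\pi)$ and to $K\,\mathbb Eg_i(Z)=0$, and subtract. Since $\mathbb E\binom Zj=\lambda^j/j!$, we obtain, with probability tending to one,
$$W_i=\sum_{j=2}^3\frac{\partial^jg_i(0)}{\sqrt{j!}}\cdot\frac{Q_j-\mu_j}{\sqrt{\mu_j}}+O(\sqrt K\lambda^{5/2}).$$
The remainder is $O(K^{-1/4})$. The claim for $\mathbf W$ follows from (17) and Lemma B.1(c).

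*Step 4: passage to the complexity.* For every $\lambda$, expanding the product $\hat H\hat D$ gives $\widetilde W_1=W_1$ and
$$\widetilde W_2=W_2-\frac{\sqrt K}{nH_*}\cdot\frac{l_{11}W_1(l_{21}W_1+l_{22}W_2)}{l_{22}}.$$
By Lemma B.1(b) and the tightness of $\mathbf W$, the last term is $O_P(1/(H_*\sqrt n))$. It tends to zero, since $H_*\to\infty$. ∎

### B.6. Proof of Proposition 4.4

Let $x_\pi=K\hat p_\pi-1=O_P(n^{-1/2})$. Expanding $(1+x)\log(1+x)$ gives, up to $O_P(n^{-2})$,
$$\log K-\hat H=\frac1K\sum_\pi\Big(\frac{x_\pi^2}2-\frac{x_\pi^3}6\Big),\qquad\hat D=\frac1K\sum_\pi\Big(\frac{x_\pi^2}8-\frac{x_\pi^3}{16}\Big).$$
Since $\hat C/D_0=\hat D+O_P(n^{-2})$, the convergence follows from the continuous mapping theorem.

For the last assertion, we use a coboundary argument as in Janson (2015). Let $v\in\ker\Sigma$ have average entry $\bar v$, and put
$$h_t=\sum_{k=1}^{m-1}\mathbb E\big[v(\Pi_{t+k})-\bar v\ \big|\ X_s,\ s<t+m\big].$$
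Then $v(\Pi_t)-\bar v+h_t-h_{t-1}$ is a stationary martingale difference sequence with variance $v^\top\Sigma v=0$. So the partial sums of $v(\Pi_t)-\bar v$ are almost surely bounded by a constant. Increasing runs of any length have positive probability, so $v$ equals $\bar v$ at the increasing pattern.

If $\boldsymbol\delta$ is the point mass at that pattern, then $\boldsymbol\delta-\mathbf u$ is thus orthogonal to $\ker\Sigma$ and lies in the support of $G$. This vector is non-zero, and the cubes of its entries sum to $(K-1)(K-2)/K^2$. Hence the quadratic form does not vanish identically on the support, and for $m\ge3$ neither does the cubic form. They are homogeneous of different degrees, so for $m\ge3$ no non-trivial linear combination of them is almost surely constant. ∎

### B.7. Proof of Corollary 4.5

Sufficiency is contained in Theorem 4.2. Conversely, suppose that affine images $\mathbf V_n$ of the pair converge to $N(\mathbf 0,I_2)$. The affine maps are then eventually invertible. If the stated conditions fail, there is a subsequence along which either $m$ is constant, or $m\to\infty$ and $\mu_3$ is bounded.

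In the first case, some centered and scaled version of $\hat H$ is the scalar product of $\mathbf V_n$ with a unit vector, so it converges to $N(0,1)$. But $n(\log K-\hat H)$ has a non-constant, non-negative limit by Proposition 4.4. This contradicts the convergence of types theorem.

In the second case, $\lambda=O(K^{-1/3})$. By (17) and Step 3 of Appendix B.5, all counts are at most 2 with probability bounded away from zero. On this event, $\hat D$ is a deterministic affine function of $\hat H$, so $\hat C$ is a deterministic polynomial of degree at most 2 in $\hat H$. Hence there are polynomials $R_n$ of degree at most 2, with coefficient vectors of norm 1, such that
$$\liminf\mathbb P(R_n(\mathbf V_n)=0)>0.$$
Along a further subsequence, $R_n\to R\ne0$. By the portmanteau theorem, $N(\mathbf 0,I_2)$ then gives positive mass to $\{R=0\}$, which is impossible. ∎
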